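\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Deterministic Incremental Column Subset Selection via\\ Jointly Conditioned Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incremental column selection has to keep every column it has already chosen. Grigori and Xue proved that selecting $k$ and then $p$ columns with conditional determinantal point processes gives the expected error factor $(1+k)(1+p)$, and that $t$ stages give $\prod_i(1+k_i)$. We remove the randomness and lower both factors. For two stages, a deterministic polynomial-time algorithm achieves $1+k$ and $1+k+p$ in any prescribed weighted sum of the two errors, which is best possible. For $t$ stages with $d$ columns in total, a recursive version achieves a factor of at most $2(1+4d)^{\lfloor\log_2(t+1)\rfloor}$. We also show that the product is the exact worst case of the algorithm of Grigori and Xue, so a different algorithm is needed to improve on it.
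\end{abstract}

\section{Introduction}

The column subset selection problem (CSSP) asks for a few columns $C=A(:,S)$ of a matrix $A\in\R^{m\times n}$ whose span approximates $A$. Suppose that $V\in\R^{n\times d}$ has orthonormal columns and approximates the row space of $A$. Adaptive randomized pivoting (ARP) \cite{CK} draws $d$ indices from the determinantal point process (DPP) with kernel $VV^T$. Its expected squared error is at most $(1+d)\|A-AVV^T\|_F^2$, and an algorithm of Osinsky \cite{Os} attains this bound deterministically.

When columns stand for installed sensors or labeled samples, a larger selection must contain the smaller ones. Fix stage sizes $k_1,\dots,k_t\ge1$, and put $d_i=k_1+\dots+k_i$, $d=d_t$ and $V_i=V(:,1{:}d_i)$. We seek sets $S_1\subset\dots\subset S_t$ with $|S_i|=d_i$, and we compare
\[
\cE_i=\|A-A(:,S_i)V_i(S_i,:)^{-T}V_i^T\|_F^2
\qquad\text{with}\qquad
\eps_i=\|A-AV_iV_i^T\|_F^2 .
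\]
The error of the orthogonal projection onto the selected columns is at most $\cE_i$. If $V$ holds the leading right singular vectors of $A$, then $\eps_i$ is the best rank-$d_i$ error.

Grigori and Xue \cite{GX} extend a selection by sampling a DPP conditioned on it. For two stages of sizes $k$ and $p$, their Theorem~3.3 gives
\[
\mathbb E\,\cE_2\le(1+k)(1+p)\,\eps_2 .
\]
Their multi-stage algorithm MSARP has the factor $\prod_i(1+k_i)$, which is $2^d$ when the columns are added one at a time.

An irrevocable selection is made only once, so it is natural to ask for a guarantee that holds on every run. We say that an algorithm \emph{achieves the factors} $\Gamma_1,\dots,\Gamma_t$ if, given $A$, $V$ and weights $w_i\ge0$, it always returns nested sets with
\begin{equation}\label{eq:achieve}
\sum_{i=1}^t w_i\,\cE_i\le\sum_{i=1}^t w_i\,\Gamma_i\,\eps_i .
\end{equation}
This is the deterministic counterpart of the bounds $\mathbb E\,\cE_i\le\Gamma_i\eps_i$. The weights $w_i=1/(\Gamma_i\eps_i)$ give $\cE_i\le t\,\Gamma_i\eps_i$ for all $i$ at once. (If $\eps_i=0$, then $\cE_i=0$ automatically, and we take $w_i=0$.)

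In this paper we give deterministic polynomial-time algorithms that achieve the following factors at the last stage. The theorems also cover the earlier stages.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Stages & \cite{GX}, in expectation & This paper, deterministic & \\
\hline
$t=2$ & $(1+k)(1+p)$ & $1+k+p$ \ (optimal) & Theorem~\ref{thm:two}\\
any $t$ & $\prod_i(1+k_i)$ & $(1+k_1+k_2)(1+k_3+k_4)\cdots$ & Theorem~\ref{thm:pairs}\\
any $t$ & $\prod_i(1+k_i)$ & $2(1+4d)^{\lfloor\log_2(t+1)\rfloor}$ & Theorem~\ref{thm:multi}\\
all $k_i=1$ & $2^d$ & $d^{O(\log d)}$ & Theorem~\ref{thm:multi}\\
\hline
\end{tabular}
\end{center}

The results have two limitations. First, our algorithms read $A$ and all of $V$ before choosing $S_1$, whereas MSARP can receive $V$ block by block. Theorem~\ref{thm:sharp}(c) shows that a deterministic algorithm must look ahead. Second, for $t\ge3$ we do not reach the factors $1+d_i$, although such sets exist (see section~\ref{sec:other}). Whether a deterministic polynomial-time algorithm can achieve a polynomial factor for unbounded $t$ is left open.

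Section~\ref{sec:prelim} sets up the conditioned DPPs that we use and discusses related algorithms. Section~\ref{sec:two} presents the two-stage algorithm and shows that its guarantee is sharp. Section~\ref{sec:multi} treats any number of stages. The upper bounds are proved in the appendices. Running times count operations on real numbers, including comparisons and square roots, in exact arithmetic.

\section{An Interpolation Perspective}\label{sec:prelim}

\subsection{Interpolation errors}

Let $E$ be a finite index set, and let $\cV\subseteq\R^E$ be an $r$-dimensional subspace with orthonormal basis $V$ and orthogonal projector $P_{\cV}$.

\begin{definition}[Admissible set]
A set $S\subseteq E$ is \emph{admissible} for $\cV$ if $|S|=r$ and $V(S,:)$ is invertible. In that case $\Pi_{\cV,S}\,x=VV(S,:)^{-1}x(S)$ is the unique vector of $\cV$ that agrees with $x$ on $S$.
\end{definition}

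We write $B\perp\cV$ if all columns of $B$ are orthogonal to $\cV$. For such $B$,
\begin{equation}\label{eq:pyth}
\|B-\Pi_{\cV,S}B\|_F^2=\|B\|_F^2+\|\Pi_{\cV,S}B\|_F^2 .
\end{equation}
Let $\cV_i$ be the range of $V_i$, and set
\begin{equation}\label{eq:Bi}
B_i=\sqrt{w_i}\,(I-P_{\cV_i})A^T .
\end{equation}
Since $\Pi_{\cV_i,S_i}$ fixes $\cV_i$, we have $w_i\cE_i=\|B_i-\Pi_{\cV_i,S_i}B_i\|_F^2$ and $w_i\eps_i=\|B_i\|_F^2$. The recursion in section~\ref{sec:multi} needs a slightly wider class of errors.

\begin{definition}[Quadratic cost]
A \emph{quadratic cost} for $\cV$ is a function on admissible sets, given in the form
\[
f(S)=\sum_\ell\|G_\ell^T\,\Pi_{\cV,S}B_\ell\|_F^2,
\qquad \operatorname{range}(G_\ell)\subseteq\cV,\quad B_\ell\perp\cV .
\]
Its \emph{size} is $\mu(f)=\sum_\ell\|G_\ell\|_F^2\|B_\ell\|_F^2$.
\end{definition}

For example, taking $G=V$ shows that $\|\Pi_{\cV,S}B\|_F^2$ is a quadratic cost of size $r\|B\|_F^2$.

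\subsection{Conditioning on accepted and rejected indices}

The projection DPP of $\cV$ gives an $r$-set $S$ the probability $\pi(S)=\det V(S,:)^2$. Let $f$ be a quadratic cost. For every $r$-set $S$, admissible or not, define
\begin{equation}\label{eq:q}
q(S)=\sum_{(g,b)}\det\begin{bmatrix}V(S,:)&b(S)\\ g^TV&0\end{bmatrix}^2 ,
\end{equation}
where the sum is over all $\ell$, all columns $g$ of $G_\ell$ and all columns $b$ of $B_\ell$.

A \emph{state} is a pair of disjoint sets $J,F\subseteq E$. The indices in $J$ are accepted, those in $F$ are free, and the others are rejected. Let $\pi[J,F]$ and $q[J,F]$ be the sums of $\pi(S)$ and $q(S)$ over the $r$-sets with $J\subseteq S\subseteq J\cup F$. Put
\[
\Phi(J,F)=q[J,F]\,/\,\pi[J,F],
\]
with $\Phi=+\infty$ if $\pi[J,F]=0$. Thus $\Phi$ is an upper bound for the conditional expectation of $f$, by part (a) below. We abbreviate $J\cup\{e\}$ and $F\setminus\{e\}$ to $J+e$ and $F-e$.

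\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $q(S)=\pi(S)f(S)$ for admissible $S$, and $\Phi(\emptyset,E)=\mu(f)$.
\item[(b)] $\Phi(J,F)$ can be computed in polynomial time.
\item[(c)] Let $\cV_1\subseteq\cV_2$ have projection DPPs $\pi_1,\pi_2$. If $\pi_1[J,F]>0$ and $\pi_2[J,F]>0$, then for every $e\in F$
\[
\frac{\pi_1[J+e,F-e]}{\pi_1[J,F]}\le\frac{\pi_2[J+e,F-e]}{\pi_2[J,F]} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For admissible $S$, the determinant in \eqref{eq:q} equals $-\det V(S,:)\cdot g^T\Pi_{\cV,S}b$. This gives the first claim. Next put $M=\left[\begin{smallmatrix}V&b\\ g^TV&0\end{smallmatrix}\right]$. The determinants in \eqref{eq:q} are the maximal minors of $M$ that use its last row. By the Cauchy--Binet formula and $V^Tb=0$, their squares sum to
\[
\det(M^TM)-\det\bigl([V,b]^T[V,b]\bigr)=(1+\|g\|^2)\|b\|^2-\|b\|^2=\|g\|^2\|b\|^2 .
\]
Hence $q[\emptyset,E]=\mu(f)$. Also $\pi[\emptyset,E]=\det(V^TV)=1$.

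(b) Let $M$ be any matrix, and consider the sum of $\det M(S,:)^2$ over the square submatrices with $J\subseteq S\subseteq J\cup F$. It is zero if $M(J,:)$ does not have full row rank. Otherwise let $Z$ be an orthonormal basis of the kernel of $M(J,:)$. Multiplying $M$ by an orthogonal matrix $[Y,Z]$ makes every such submatrix block triangular. By Cauchy--Binet the sum equals
\begin{equation}\label{eq:window}
\det\bigl(M(J,:)M(J,:)^T\bigr)\,\det(X^TX),\qquad X=M(F,:)Z .
\end{equation}
This applies to $\pi$ with $M=V$. It applies to each term of $q$ with the bordered matrix of part (a), whose last row is added to $J$.

(c) Take $M=V$ in \eqref{eq:window}, and let $x^T$ be row $e$ of $X$. Rejecting $e$ replaces $X^TX$ by $X^TX-xx^T$. So the conditional probability of accepting $e$ is $x^T(X^TX)^{-1}x$. This is the $e$th diagonal entry of the orthogonal projector onto
\[
\operatorname{range}(X)=\{v(F): v\in\cV,\ v(J)=0\}.
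\]
These subspaces are nested when $\cV_1\subseteq\cV_2$, so the diagonal entries are ordered.
\end{proof}

Part (a) is a form of the known variance bound for volume sampling \cite{DW,CK}. Part (c) is a standard property of projection DPPs \cite{Ly}.

\subsection{Other algorithms}\label{sec:other}

\textbf{One-shot methods.} Deshpande and Rademacher \cite{DR} derandomize volume sampling by conditional expectations, and Osinsky's algorithm can be read as the same method applied to ARP \cite{Os,CK}. Strong rank-revealing QR \cite{GE} is also deterministic. Each of these methods treats a single target rank, and the sets obtained for different ranks need not be nested.

\textbf{Greedy methods.} Column-pivoted QR and DEIM are deterministic and nested, but their worst-case bounds are exponential in the rank \cite{GE,SE}. Panel rank-revealing pivoting \cite{KDGG} works one block at a time, and its bound is exponential in the number of blocks. We know of no earlier deterministic polynomial-time algorithm with the guarantees of Theorem~\ref{thm:two} or Theorem~\ref{thm:multi}.

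\textbf{Existence results.} Lyons \cite[Theorem 6.2]{Ly} proved that the projection DPP of a subspace is stochastically dominated by that of any larger subspace. By Strassen's theorem, the DPPs of $\cV_1,\dots,\cV_t$ can therefore be coupled so that the samples are nested. Together with the ARP bound, this shows that sets satisfying \eqref{eq:achieve} with $\Gamma_i=1+d_i$ exist. In a related direction, Shah and Urschel \cite{SU} proved that every nonsingular matrix has a row permutation with polynomial growth in Gaussian elimination, and that finding the optimal one is NP-hard. Our concern is to construct good nested sets deterministically. Lyons's work builds on an averaging argument of Feder and Mihail \cite{FM}, and the key step of our two-stage analysis is that argument, applied to a computable potential.

\section{Joint Conditioning for CSSP}\label{sec:two}

\subsection{The two-stage algorithm}

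The method of \cite{GX} completes the first selection before it considers the second. We instead condition both DPPs on the same decisions. In each step, the smaller subspace proposes the index that it would most like to accept. That index is then either accepted for both stages or rejected for both, whichever gives the smaller total potential. Once the first set is complete, the second is finished by the one-shot rule.

We call this procedure jointly conditioned pivoting (JCP). In Algorithm~\ref{alg:jcp}, $\Phi_i$ is the potential of the pair $(\cV_i,f_i)$, and $\Psi=\Phi_1+\Phi_2$.

\begin{algorithm}[H]
\caption{Jointly Conditioned Pivoting (JCP)}\label{alg:jcp}
\begin{algorithmic}[1]
\Require Subspaces $\cV_1\subseteq\cV_2\subseteq\R^E$ with quadratic costs $f_1,f_2$
\Ensure Sets $S_1\subseteq S_2$, admissible for $\cV_1$ and $\cV_2$
\State $J\gets\emptyset$, $F\gets E$
\While{$|J|<\dim\cV_1$}
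  \State Choose $e\in F$ minimizing $\Phi_1(J+e,F-e)$
  \If{$\Psi(J+e,F-e)\le\Psi(J,F-e)$}
     \State $J\gets J+e$
  \EndIf
  \State $F\gets F-e$
\EndWhile
\State $S_1\gets J$
\While{$|J|<\dim\cV_2$}
  \State Choose $e\in F$ minimizing $\Phi_2(J+e,F-e)$
  \State $J\gets J+e$, $F\gets F-e$
\EndWhile
\State \Return $S_1$ and $S_2=J$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The following two statements are proved in Appendix~\ref{app:two}.

\begin{proposition}\label{prop:jcp}
Algorithm~\ref{alg:jcp} runs in polynomial time and returns admissible sets $S_1\subseteq S_2$ with
\[
f_1(S_1)+f_2(S_2)\le\mu(f_1)+\mu(f_2).
\]
\end{proposition}

\begin{theorem}\label{thm:two}
Let $A\in\R^{m\times n}$, let $V\in\R^{n\times(k+p)}$ have orthonormal columns, and let the stage sizes be $k$ and $p$. For any $w_1,w_2\ge0$, JCP deterministically finds $S_1\subset S_2$ with
\begin{equation}\label{eq:two}
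w_1\cE_1+w_2\cE_2\le w_1(1+k)\,\eps_1+w_2(1+k+p)\,\eps_2 .
\end{equation}
In particular, for any $\theta\in(0,1)$ it finds $S_1\subset S_2$ that satisfy both
\begin{equation}\label{eq:both}
\cE_1\le\Bigl(1+\frac k\theta\Bigr)\eps_1
\qquad\text{and}\qquad
\cE_2\le\Bigl(1+\frac{k+p}{1-\theta}\Bigr)\eps_2 .
\end{equation}
\end{theorem}

The next theorem shows that \eqref{eq:two} is optimal for all weights. It also shows that the trade-off \eqref{eq:both} is asymptotically optimal when $1\ll k\ll p$, and that $V_2$ must be known in advance.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] For all $k,p\ge1$ there are $A$ and $V$, with $\eps_1,\eps_2>0$, such that all admissible sets have $\cE_1=(1+k)\eps_1$ and $\cE_2=(1+k+p)\eps_2$.
\item[(b)] For all $k,p\ge1$ and $\theta\in(0,1)$ there are $A$ and $V$, with $\eps_1,\eps_2>0$, such that all admissible $S_1\subset S_2$ have
\[
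\cE_1\ge\frac k\theta\,\eps_1\qquad\text{or}\qquad\cE_2\ge\frac{p+1}{1-\theta}\,\eps_2 .
\]
\item[(c)] Let $k=p=1$ and let $n\ge4$ be even. Any deterministic algorithm that chooses $S_1$ without seeing the second column of $V$ has worst-case ratio $\cE_2/\eps_2$ at least $n/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $u\perp\cV$ is nonzero and that $u-\Pi_{\cV,S}u$ is supported on a single index $o$. Since $u^T(u-\Pi_{\cV,S}u)=\|u\|^2$, we get
\begin{equation}\label{eq:one}
\|u-\Pi_{\cV,S}u\|^2/\|u\|^2=\|u\|^2/u_o^2 .
\end{equation}

(a) Let $n=k+p+1$. Let $\cV_2$ consist of the vectors with zero sum, and $\cV_1$ of those among them that are supported on $\{1,\dots,k+1\}$. Let $A=g^T$, where $g$ is the indicator vector of that set. An admissible $S_1$ consists of all but one index of the set, so \eqref{eq:one} with $u=g$ gives the ratio $k+1$. The vector $(I-P_{\cV_2})g$ is a nonzero multiple of the all-ones vector, and $S_2$ omits one index. So \eqref{eq:one} gives the ratio $n$.

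(b) Split $n=k+p+1$ indices into sets $K$ and $L$ of sizes $k$ and $p+1$. Let $u$ be the unit vector with entries $\sqrt{\theta/k}$ on $K$ and $\sqrt{(1-\theta)/(p+1)}$ on $L$. Take $A=u^T$ and $\cV_2=u^\perp$, and let $\cV_1$ consist of the vectors in $\cV_2$ that are constant on $L$. Then $\dim\cV_1=k$ and $\eps_1=\eps_2=1$.

An admissible $S_1$ contains at most one index of $L$. If it contains one, then $u-\Pi_{\cV_1,S_1}u$ is constant on $L$ and vanishes at that index. It is therefore supported on the single index of $K\setminus S_1$, and $\cE_1=k/\theta$ by \eqref{eq:one}. Otherwise $S_1=K$. Then $S_2$ omits an index of $L$, and $\cE_2=(p+1)/(1-\theta)$.

(c) Let $v_1$ have all entries equal to $1/\sqrt n$. Let $a\perp v_1$ have entries $\pm1/\sqrt n$, and take $A=a^T$. Suppose that the algorithm chooses $S_1=\{s\}$. Let $u$ be the normalized projection of the $s$th coordinate vector onto $\{v_1,a\}^\perp$, so that $u_s^2=1-2/n$. For small $\phi>0$, take $v_2=a\cos\phi+u\sin\phi$.

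Then $(I-P_{\cV_2})a$ is a nonzero multiple of the unit vector $y=a\sin\phi-u\cos\phi$. For any admissible $S_2\ni s$, the vector $x=\Pi_{\cV_2,S_2}y$ lies in $\cV_2$ and has $x_s=y_s$. Hence $\|x\|^2\ge y_s^2/P_{\cV_2}(s,s)$. By \eqref{eq:pyth},
\[
\frac{\cE_2}{\eps_2}\ge1+\frac{y_s^2}{P_{\cV_2}(s,s)}\ \longrightarrow\ 1+\frac{1-2/n}{2/n}=\frac n2\qquad(\phi\to0).\qedhere
\]
\end{proof}

\section{Multi-Stage Joint Conditioning}\label{sec:multi}

\subsection{The recursive algorithm}

One way to handle more stages is to apply JCP to consecutive pairs, from first to last. This still loses one factor per pair. To lose only logarithmically many factors, we fix the two \emph{middle} stages first. The later stages then only add indices to a known set, and the earlier stages only remove indices from a known set. Passing to orthogonal complements turns removal into addition, so a single recursion handles both sides.

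\begin{definition}[Test]
A \emph{test} is a triple $X=(\cV,G,B)$ with $\operatorname{range}(G)\subseteq\cV$ and $B\perp\cV$. For admissible $S$, define
\[
\kappa(X;S)=1+\frac{\|G^T\Pi_{\cV,S}B\|_F^2}{\|G\|_F^2\,\|B\|_F^2}.
\]
The \emph{dual} test is $X^*=(\cV^\perp,B,G)$.
\end{definition}

Here and below, a quotient is read as zero when $G=0$ or $B=0$ makes its denominator vanish.

\begin{definition}[Contraction]
Let $V(S,:)$ have full row rank, where $V$ is an orthonormal basis of $\cV$. Put
\[
\cV_0=\{v\in\cV:v(S)=0\},\qquad Y=VV(S,:)^\dagger B(S,:).
\]
The subspace $\cV_0$ and the matrices $P_{\cV_0}G$ and $B-Y$ all vanish on $S$. Deleting the coordinates in $S$ gives $\cV/S$, $G/S$ and $B/S$ respectively. We write $X/S=(\cV/S,G/S,B/S)$.
\end{definition}

Consider tests $X_i=(\cV_i,G_i,B_i)$ on nested subspaces, and let $j,j+1$ be the middle stages. We measure the effect of fixing these two stages on each of the others by
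\begin{equation}\label{eq:eta}
\eta_i(S)=\frac{\|\Pi_{\cV_{j+1},S}B_i\|_F^2}{\|B_i\|_F^2}\quad(i>j+1),
\qquad
\eta_i(S)=\frac{\|\Pi_{\cV_j^\perp,E\setminus S}\,G_i\|_F^2}{\|G_i\|_F^2}\quad(i<j).
\end{equation}
Appendix~\ref{app:multi} shows that these are quadratic costs for $\cV_{j+1}$ and $\cV_j$ respectively, so JCP can take them into account. In Algorithm~\ref{alg:split}, $N$ is a fixed upper bound on $|E|$.

\begin{algorithm}[H]
\caption{Multi-Stage Jointly Conditioned Pivoting (MSJCP)}\label{alg:split}
\begin{algorithmic}[1]
\Require Tests $X_i$ on $\cV_1\subseteq\dots\subseteq\cV_t\subseteq\R^E$, weights $\omega_i\ge0$, integer $h$ with $t\le2^{h+1}-2$
\Ensure Admissible sets $S_1\subseteq\dots\subseteq S_t$
\State If $t=0$, return the empty list
\State If $t=1$, return the first set of $\textsc{JCP}\bigl(\cV_1,\cV_1;\ \omega_1(\kappa(X_1;\cdot)-1),\ 0\bigr)$
\State $j\gets\lfloor t/2\rfloor$, \ $\gamma\gets2(1+N)^{h-2}$
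\State $f\gets\omega_j(\kappa(X_j;\cdot)-1)+\gamma\sum_{i<j}\omega_i\eta_i$
\State $f'\gets\omega_{j+1}(\kappa(X_{j+1};\cdot)-1)+\gamma\sum_{i>j+1}\omega_i\eta_i$
\State $(S_j,S_{j+1})\gets\textsc{JCP}(\cV_j,\cV_{j+1};f,f')$
\State $(T_i)\gets\textsc{MSJCP}\bigl((X_i/S_{j+1},\ \omega_i(1+\eta_i(S_{j+1})))_{i=j+2,\dots,t},\ h-1\bigr)$
\State $S_i\gets S_{j+1}\cup T_i$ for $i>j+1$
\State $(T_i)\gets\textsc{MSJCP}\bigl((X_i^*/(E\setminus S_j),\ \omega_i(1+\eta_i(S_j)))_{i=j-1,\dots,1},\ h-1\bigr)$
\State $S_i\gets S_j\setminus T_i$ for $i<j$
\State \Return $S_1,\dots,S_t$
\end{algorithmic}
\end{algorithm}

To remove the dependence on $n$, we first reduce the index set to at most $4d$ reweighted indices, using the deterministic sparsification of \cite{BDM}.

\subsection{Analysis}

The two upper bounds below are proved in Appendix~\ref{app:multi}. The first is strictly smaller than the product in \cite{GX} at every stage after the first, whatever the stage sizes.

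\begin{theorem}\label{thm:pairs}
Applying JCP to consecutive pairs of stages gives a deterministic polynomial-time algorithm that achieves the factors
\[
\Gamma_{2l}=\prod_{s=1}^{l}(1+k_{2s-1}+k_{2s}),\qquad
\Gamma_{2l+1}=(1+k_{2l+1})\,\Gamma_{2l}\qquad(\Gamma_0=1).
\]
\end{theorem}

\begin{theorem}\label{thm:multi}
Let $h=\lfloor\log_2(t+1)\rfloor$. Sparsification followed by MSJCP is a deterministic polynomial-time algorithm that achieves the factors
\[
\Gamma_i=1+8d_i(1+4d)^{h-1}\le2(1+4d)^h .
\]
\end{theorem}

Thus up to $6$ stages cost a factor $O(d^2)$, and up to $14$ stages cost $O(d^3)$. With $k_i=1$, we obtain one ordering of the columns in which every prefix of length $i\le d$ has $\cE_i\le d^{O(\log d)}\eps_i$.

This also has a consequence for Gaussian elimination. Let $M\in\R^{n\times n}$ be nonsingular, let $A=M^T$, and let $V$ be the $Q$-factor of $M$. If the rows of $M$ are taken in the computed order, then $\cE_i$ is the squared Frobenius norm of the Schur complement after $i$ steps. So row interchanges alone, chosen deterministically in polynomial time, keep all Schur complements within a factor $n^{O(\log n)}$ of $\|M\|_F$.

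Finally, we show that no better analysis of MSARP can replace the product. Theorem~3.2 of \cite{GX} gives sharpness for one extension of a prescribed set. The next theorem covers the whole algorithm, even with exact singular vectors and orthogonal projection.

\begin{theorem}\label{thm:msarp}
For all $k_1,\dots,k_t\ge1$ and $\zeta>0$ there is a matrix $A\in\R^{(d+1)\times(d+1)}$ with distinct positive singular values and the following property. MSARP, applied to the leading right singular vectors of $A$, selects columns $C$ with
\[
\mathbb E\,\|A-CC^\dagger A\|_F^2\ge\Bigl(\prod_{i=1}^t(1+k_i)-\zeta\Bigr)\eps_t .
\]
\end{theorem}

\begin{proof}
Put $d_0=0$ and $L_i=\{d_{i-1}+2,\dots,d_i+1\}$. For $\delta\in(0,1)$, define $u\in\R^{d+1}$ by $u_1=1$ and $u_e=\delta^i$ for $e\in L_i$. Let $\cV_i$ consist of the vectors that are supported on $\{1,\dots,d_i+1\}$ and orthogonal to $u$. These subspaces are nested and have dimensions $d_i$. Choose $V$ accordingly.

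An admissible $S_i$ omits exactly one index $o_i$ of $\{1,\dots,d_i+1\}$. Put $o_0=1$. At stage $i$, MSARP samples the projection DPP of $\{v\in\cV_i:v(S_{i-1})=0\}$; see \cite[section 3.2]{GX}. This subspace is the hyperplane orthogonal to $u$ in the $1+k_i$ coordinates $\{o_{i-1}\}\cup L_i$. Its DPP omits each of these coordinates $o$ with probability proportional to $u_o^2$. Since $\delta^{2i}\le\delta^2u_{o_{i-1}}^2$,
\[
\mathbb E\bigl[u_{o_i}^{-2}\mid o_{i-1}\bigr]
=\frac{1+k_i}{u_{o_{i-1}}^2+k_i\delta^{2i}}
\ge\frac{1+k_i}{1+k_i\delta^2}\,u_{o_{i-1}}^{-2}.
\]
Therefore $\mathbb E\,u_{o_t}^{-2}\ge\prod_i(1+k_i)/(1+k_i\delta^2)$.

Now let $A=\operatorname{diag}(d+1,d,\dots,2,\sigma)\,[V,u/\|u\|]^T$ with $0<\sigma<1$, so that $\eps_t=\sigma^2$. The error is the squared distance from column $o=o_t$ to the span of the other columns. Using $\|u\|\ge1$, we obtain
\[
\|A-CC^\dagger A\|_F^2=\frac1{((A^TA)^{-1})_{oo}}\ge\frac{\sigma^2}{\sigma^2+u_o^2}.
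\]
The law of $o$ does not depend on $\sigma$. Choosing first $\delta$ and then $\sigma$ small enough completes the proof.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:jcp} and Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:jcp}]
Let $r_i=\dim\cV_i$, and let $\pi_i,q_i$ belong to $(\cV_i,f_i)$. Initially $\Psi=\mu(f_1)+\mu(f_2)$, by Lemma~\ref{lem:basic}(a).

Consider a state with $\pi_i[J,F]>0$ and $|J|<r_i$. Every $r_i$-set compatible with the state contains exactly $r_i-|J|$ free indices. Hence
\[
\sum_{e\in F}q_i[J+e,F-e]=(r_i-|J|)\,q_i[J,F],
\qquad
\sum_{e\in F}\pi_i[J+e,F-e]=(r_i-|J|)\,\pi_i[J,F].
\]
All terms are nonnegative, so
\begin{equation}\label{eq:greedy}
\min_{e\in F}\Phi_i(J+e,F-e)\le\Phi_i(J,F).
\end{equation}

We claim that $\Psi$ does not increase in the first loop. In particular it stays finite, so $\pi_1[J,F]$ and $\pi_2[J,F]$ stay positive. Let $e$ be the proposed index. Mark quantities at $(J+e,F-e)$ by $+$ and quantities at $(J,F-e)$ by $-$, and leave those at $(J,F)$ unmarked. By \eqref{eq:greedy}, $\Phi_1^+\le\Phi_1$, and so $\pi_1^+>0$. By Lemma~\ref{lem:basic}(c), the numbers $a=\pi_1^+/\pi_1$ and $b=\pi_2^+/\pi_2$ satisfy
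\[
0<a\le b\le1 .
\]

If $b=1$, then $\Phi_2^+=q_2^+/\pi_2\le\Phi_2$, and hence $\Psi^+\le\Psi$.

If $b<1$, then $\pi_1^\pm$ and $\pi_2^\pm$ are all positive. Since $q_i=q_i^++q_i^-$ and $\pi_i=\pi_i^++\pi_i^-$,
\[
\Phi_1=a\Phi_1^++(1-a)\Phi_1^-,\qquad
\Phi_2=b\Phi_2^++(1-b)\Phi_2^- .
\]
The first identity and $\Phi_1^+\le\Phi_1$ imply $\Phi_1^+\le\Phi_1^-$. Therefore
\[
b\Psi^++(1-b)\Psi^-=\Psi+(b-a)(\Phi_1^+-\Phi_1^-)\le\Psi .
\]
In both cases $\min(\Psi^+,\Psi^-)\le\Psi$, which proves the claim.

When the first loop ends, $S_1=J$ is the only $r_1$-set compatible with the state. It is admissible because $\pi_1[J,F]>0$, and $\Phi_1(J,F)=f_1(S_1)$ by Lemma~\ref{lem:basic}(a). In the second loop, $\Phi_2$ does not increase, by \eqref{eq:greedy}. For the same reason as before, its final value is $f_2(S_2)$ with $S_2$ admissible. This proves the bound.

Each iteration removes one index from $F$. So there are $O(|E|^2)$ evaluations of the potentials, and Lemma~\ref{lem:basic}(b) gives the running time.
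\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Proposition~\ref{prop:jcp} to $f_i(S)=\|\Pi_{\cV_i,S}B_i\|_F^2$, with $B_i$ from \eqref{eq:Bi}. These costs have sizes $d_iw_i\eps_i$. By \eqref{eq:pyth},
\[
w_1(\cE_1-\eps_1)+w_2(\cE_2-\eps_2)\le w_1k\,\eps_1+w_2(k+p)\,\eps_2 ,
\]
which is \eqref{eq:two}. Both terms on the left are nonnegative. Take $w_1=\theta/(k\eps_1)$ and $w_2=(1-\theta)/((k+p)\eps_2)$, with $w_i=0$ if $\eps_i=0$. The right side is then at most $1$, and \eqref{eq:both} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:pairs} and Theorem~\ref{thm:multi}}\label{app:multi}

We begin with two lemmas. The splitting of the interpolant in the first one is the one used in \cite[Appendix A]{GX}. Part (c) is the form needed for the recursion.

\begin{lemma}\label{lem:contract}
Let $X=(\cV,G,B)$ be a test, and let $S$ be admissible for a subspace $\cW\subseteq\cV$. Then $X/S$ is a test and $\dim(\cV/S)=\dim\cV-|S|$. Let $T$ be admissible for $\cV/S$. Then $S\cup T$ is admissible for $\cV$, and
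\begin{enumerate}
\item[(a)] $\|B-\Pi_{\cV,S\cup T}B\|_F=\|B/S-\Pi_{\cV/S,T}(B/S)\|_F$;
\item[(b)] $\|B/S\|_F^2\le\|B\|_F^2+\|\Pi_{\cW,S}B\|_F^2$;
\item[(c)] $\kappa(X;S\cup T)\le\bigl(1+\|\Pi_{\cW,S}B\|_F^2/\|B\|_F^2\bigr)\,\kappa(X/S;T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restriction to $S$ maps $\cW$, and hence $\cV$, onto $\R^S$. So the contraction is defined and has the stated dimension. A vector of $\cV$ that vanishes on $S\cup T$ lies in $\cV_0$ and vanishes on $T$, so it is zero. Thus $S\cup T$ is admissible.

Each column of $Y$ is the shortest vector of $\cV$ that agrees on $S$ with the corresponding column of $B$. Hence $Y\perp\cV_0$ and $\|Y\|_F\le\|\Pi_{\cW,S}B\|_F$. It follows that $B-Y\perp\cV_0$, so $X/S$ is a test. Since $B\perp\cV$, we also have $\|B-Y\|_F^2=\|B\|_F^2+\|Y\|_F^2$. This proves (b).

Let $R$ be the matrix $\Pi_{\cV/S,T}(B/S)$, extended by zero on $S$. The columns of $Y+R$ lie in $\cV$ and agree with those of $B$ on $S\cup T$. So $\Pi_{\cV,S\cup T}B=Y+R$, which proves (a).

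For (c), we may assume that $G$ and $B$ are nonzero. Write $\kappa=\kappa(X;S\cup T)$ and $\kappa'=\kappa(X/S;T)$. Split $G=G_0+G_1$ with $G_0=P_{\cV_0}G$. Then $G^T(Y+R)=G_1^TY+G_0^TR$, and by the Cauchy--Schwarz inequality
\begin{align*}
\|G^T(Y+R)\|_F
&\le\|G_1\|_F\|Y\|_F+\|G_0\|_F\sqrt{\kappa'-1}\,\|B-Y\|_F\\
&\le\|G\|_F\bigl(\|Y\|_F^2+(\kappa'-1)\|B-Y\|_F^2\bigr)^{1/2}.
\end{align*}
Therefore
\[
\kappa\|B\|_F^2\le\|B\|_F^2+\|Y\|_F^2+(\kappa'-1)\|B-Y\|_F^2=\kappa'\|B/S\|_F^2 .
\]
Now (c) follows from (b).
\end{proof}

\begin{lemma}\label{lem:dual}
A set $S$ is admissible for $\cV$ if and only if $E\setminus S$ is admissible for $\cV^\perp$. In that case
\[
\Pi_{\cV^\perp,E\setminus S}=I-\Pi_{\cV,S}^T
\qquad\text{and}\qquad
\kappa(X^*;E\setminus S)=\kappa(X;S).
\]
\end{lemma}

\begin{proof}
The set $S$ is admissible exactly when $\R^E=\cV\oplus\R^{E\setminus S}$. Taking orthogonal complements, this is equivalent to $\R^E=\cV^\perp\oplus\R^S$. The projector $I-\Pi_{\cV,S}$ has range $\R^{E\setminus S}$ and kernel $\cV$. Its transpose therefore has range $\cV^\perp$ and kernel $\R^S$, which identifies it as $\Pi_{\cV^\perp,E\setminus S}$. Finally, $B^TG=0$ gives
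\[
B^T(I-\Pi_{\cV,S}^T)G=-(G^T\Pi_{\cV,S}B)^T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Write $\Pi_i=\Pi_{\cV_i,S_i}$. We show by induction on $t$ that, for arbitrary $B_i\perp\cV_i$, one can find nested admissible sets with
\[
\sum_i\|B_i-\Pi_iB_i\|_F^2\le\sum_i\Gamma_i\|B_i\|_F^2 .
\]
The choice \eqref{eq:Bi} then gives the theorem. For $t\le2$, the claim follows from Proposition~\ref{prop:jcp} and \eqref{eq:pyth}. If $t=1$, we take $\cV_2=\cV_1$ and $f_2=0$.

Let $t\ge3$, and let $\Gamma_3',\dots,\Gamma_t'$ be the factors for the sizes $k_3,\dots,k_t$. Then $\Gamma_i=(1+d_2)\Gamma_i'$ for $i\ge3$. The matrix
\[
\bar B=\bigl[B_2,\ \sqrt{\Gamma_3'}\,B_3,\ \dots,\ \sqrt{\Gamma_t'}\,B_t\bigr]
\]
satisfies $\bar B\perp\cV_2$. The two-stage case gives $S_1\subset S_2$ with
\[
\|B_1-\Pi_1B_1\|_F^2+\|\bar B-\Pi_2\bar B\|_F^2
\le(1+d_1)\|B_1\|_F^2+(1+d_2)\|\bar B\|_F^2=\sum_i\Gamma_i\|B_i\|_F^2 .
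\]
Apply the induction hypothesis to the nested subspaces $\cV_i/S_2$ and the matrices $B_i/S_2$, for $i\ge3$. Add $S_2$ to each of the resulting sets. By Lemma~\ref{lem:contract}(a), (b) and \eqref{eq:pyth},
\[
\sum_{i\ge3}\|B_i-\Pi_iB_i\|_F^2
\le\sum_{i\ge3}\Gamma_i'\|B_i/S_2\|_F^2
\le\sum_{i\ge3}\Gamma_i'\|B_i-\Pi_2B_i\|_F^2 .
\]
Adding $\|B_2-\Pi_2B_2\|_F^2$ to the right side gives $\|\bar B-\Pi_2\bar B\|_F^2$. The claim follows. The algorithm makes $\lceil t/2\rceil$ calls to JCP, each on data of polynomial size.
\end{proof}

\begin{proposition}\label{prop:split}
Let $|E|\le N$, $h\ge1$ and $t\le2^{h+1}-2$. Algorithm~\ref{alg:split} runs in polynomial time and returns nested admissible sets with
\[
\sum_i\omega_i\,\kappa(X_i;S_i)\le2(1+N)^{h-1}\sum_i\omega_i .
\]
\end{proposition}

\begin{proof}
Each function $\kappa(X_i;\cdot)-1$ is a quadratic cost of size at most $1$. So for $t\le2$, Proposition~\ref{prop:jcp} gives the bound $2\sum_i\omega_i$. This covers $h=1$. Assume now that $t\ge3$, so that $h\ge2$, and argue by induction on $h$.

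We first check the functions in \eqref{eq:eta}. For $i>j+1$ we have $B_i\perp\cV_{j+1}$. Hence $\eta_i$ is a quadratic cost for $\cV_{j+1}$ of size at most $\dim\cV_{j+1}\le N$. For $i<j$, let $W$ be an orthonormal basis of $\cV_j^\perp$. Then $W^TG_i=0$, and Lemma~\ref{lem:dual} gives
\[
\|\Pi_{\cV_j^\perp,E\setminus S}\,G_i\|_F
=\|W^T(I-\Pi_{\cV_j,S}^T)G_i\|_F
=\|G_i^T\Pi_{\cV_j,S}W\|_F .
\]
Hence $\eta_i$ is a quadratic cost for $\cV_j$ of size at most $\dim\cV_j^\perp\le N$.

Let $O$ be the set of stages other than $j$ and $j+1$. Write $\kappa_i=\kappa(X_i;S_i)$, and let $\bar\eta_i$ be the value of $\eta_i$ at $S_j$ or $S_{j+1}$, as appropriate. Proposition~\ref{prop:jcp} yields
\begin{equation}\label{eq:cut}
\omega_j\kappa_j+\omega_{j+1}\kappa_{j+1}+\gamma\sum_{i\in O}\omega_i(1+\bar\eta_i)
\le2\omega_j+2\omega_{j+1}+\gamma(1+N)\sum_{i\in O}\omega_i .
\end{equation}

Each recursive call has at most $\lceil t/2\rceil-1\le2^h-2$ stages, and its subspaces are nested in the order listed. Let $\kappa_i'$ be the value of the $i$th contracted test at $T_i$. By induction,
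\[
\sum_{i\in O}\omega_i(1+\bar\eta_i)\kappa_i'\le\gamma\sum_{i\in O}\omega_i(1+\bar\eta_i).
\]

For $i>j+1$, apply Lemma~\ref{lem:contract} with $\cW=\cV_{j+1}$. It shows that $S_i$ is admissible and that $\kappa_i\le(1+\bar\eta_i)\kappa_i'$. For $i<j$, apply it to $X_i^*$ with $\cW=\cV_j^\perp\subseteq\cV_i^\perp$ and the set $E\setminus S_j$. Since $(E\setminus S_j)\cup T_i=E\setminus S_i$, Lemma~\ref{lem:dual} gives the same two conclusions. The inclusions $T_{j-1}\subseteq\dots\subseteq T_1\subseteq S_j$ give $S_1\subseteq\dots\subseteq S_j$, and the later sets are nested by construction.

Thus $\sum_i\omega_i\kappa_i$ is at most the left side of \eqref{eq:cut}. Since $\gamma(1+N)=2(1+N)^{h-1}\ge2$, the bound follows. There are at most $t$ calls to JCP, and contraction and duality do not enlarge the matrices $G_i$ and $B_i$. So the running time is polynomial.
\end{proof}

We use the following result of Boutsidis, Drineas and Magdon-Ismail.

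\begin{lemma}[Lemma 3.6 in \cite{BDM}]\label{lem:bdm}
Let $v_1,\dots,v_n\in\R^d$ satisfy $\sum_ev_ev_e^T=I_d$, let $a_1,\dots,a_n$ be arbitrary vectors, and let $d<N\le n$. One can deterministically compute, in polynomial time, weights $s_e\ge0$, at most $N$ of them nonzero, such that
\[
\lambda_{\min}\Bigl(\sum_es_ev_ev_e^T\Bigr)\ge\bigl(1-\sqrt{d/N}\bigr)^2
\qquad\text{and}\qquad
\sum_es_e\|a_e\|^2\le\sum_e\|a_e\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take $B_i$ from \eqref{eq:Bi}, and put $N=4d$. If $n\le N$, set all $s_e=1$. Otherwise apply Lemma~\ref{lem:bdm} to the rows of $V$ and the rows of $[\sqrt{d_1}B_1,\dots,\sqrt{d_t}B_t]$. Let $E$ be the support of $s$, and define $D:\R^n\to\R^E$ by $(Dx)_e=\sqrt{s_e}\,x_e$. Then
\begin{equation}\label{eq:sparse}
\|x\|\le2\|Dx\|\quad(x\in\cV_t),
\qquad
\sum_id_i\|DB_i\|_F^2\le\sum_id_i\|B_i\|_F^2 .
\end{equation}

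The subspaces $\hat\cV_i=D\cV_i$ are nested and have dimensions $d_i$. Let $\hat P_i$ be the orthogonal projector onto $\hat\cV_i$, let $G_i$ be an orthonormal basis of $\hat\cV_i$, and put $\hat B_i=(I-\hat P_i)DB_i$. Run Algorithm~\ref{alg:split} on the tests $X_i=(\hat\cV_i,G_i,\hat B_i)$ with the weights $\omega_i=d_i\|DB_i\|_F^2$. This is allowed because $t+1<2^{h+1}$.

The returned sets $S_i\subseteq E$ are admissible for $\hat\cV_i$, and hence for $\cV_i$. Interpolation commutes with the scaling $D$, so
\[
D\,\Pi_{\cV_i,S_i}B_i=\Pi_{\hat\cV_i,S_i}DB_i=\hat P_iDB_i+\Pi_{\hat\cV_i,S_i}\hat B_i .
\]
With $\kappa_i=\kappa(X_i;S_i)$, the last term has squared norm $(\kappa_i-1)d_i\|\hat B_i\|_F^2$. Also $\|\hat P_iDB_i\|_F^2+\|\hat B_i\|_F^2=\|DB_i\|_F^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\|D\,\Pi_{\cV_i,S_i}B_i\|_F^2\le\bigl(1+(\kappa_i-1)d_i\bigr)\|DB_i\|_F^2\le\omega_i\kappa_i .
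\]
By \eqref{eq:sparse} and Proposition~\ref{prop:split},
\[
\sum_i\|\Pi_{\cV_i,S_i}B_i\|_F^2\le4\sum_i\omega_i\kappa_i\le8(1+4d)^{h-1}\sum_id_i\|B_i\|_F^2 .
\]
Adding $\sum_i\|B_i\|_F^2$ to both sides and using \eqref{eq:pyth} gives \eqref{eq:achieve} with the stated factors.
\end{proof}

\end{document}
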